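\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathcal F}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Bh}{\widehat{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vc}{vec}

\begin{document}
\title{A Universal Rank Law for Regression\\ with Matrix and Vector Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

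\begin{abstract}
Nuclear norm regression is used because its solutions have low rank, but existing rank guarantees need a penalty that dominates the noise. We determine the rank when the penalty is below the noise level and overfitting dominates the error. For $n$ observations of matrices with sides of order $m$, where $m^{8/9+c}\le n\le m^{2-c}$, the rank of every solution is asymptotic to an explicit multiple of $n^{3/5}m^{-1/5}$. The constant is the same for all sub-Gaussian entry distributions, including discrete ones. The result allows correlated rows, arbitrary noise, and any convex penalty on the vector coefficient. We also find the limiting profile of the spurious singular values and the exact asymptotic squared error, which is of order $(n/m^2)^{2/5}$. The proof replaces Gaussian comparison by a coarse conditioning of the design.
\end{abstract}

\section{Introduction}\label{sec:intro}
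An image, a multichannel recording or a panel of time series is a matrix covariate, and it usually comes with a list of scalar covariates. For such data, Zhou and Li \cite{ZL} considered the model
\begin{equation}\label{model}
y_i=\ip{X_i}{B}+\ip{z_i}{\gamma}+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with unknown $B\in\R^{m\times q}$ and $\gamma\in\R^p$. Lin, Zeng and Zhang \cite{LZZ} studied estimators that penalize both coefficients, in particular the solutions $(\Bh,\hat\gamma)$ of
\begin{equation}\label{eq:p}
\min_{U\in\R^{m\times q},\,\beta\in\R^p}\ \frac12\|y-X\vc(U)-Z\beta\|^2+\rho\|U\|_*+\psi(\beta).
\end{equation}
Here $X$ and $Z$ have rows $\vc(X_i)\T$ and $z_i\T$, and $\psi$ is closed, proper and convex. They proved consistency in fixed dimensions for the $\ell_1$ penalty, and developed a semismooth Newton solver that exploits the low rank of $\Bh$.

Their experiments have $n\ll mq$, and their tables show something that a fixed-dimensional theory cannot explain. When $\rho$ is reduced by two orders of magnitude, the rank of $\Bh$ hardly moves. It stays between $6$ and $17$, depending on the dimensions, although the matrices have hundreds of rows and columns. This raises the question of what determines the rank.

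In the literature, the rank is understood under strong regularization. Bach \cite{Bach} characterized rank consistency in fixed dimensions. McRae \cite{McRae} proved $\rank(\Bh)\le1.1\rank(B)$ under restricted isometry, when $\rho$ is a large multiple of the noise level. For smaller $\rho$, the general guarantee is the Barvinok--Pataki bound \cite{Barvinok,Pataki}, which gives some solution of rank at most about $\sqrt{2n}$. For a related positive semidefinite model, Erba et al.\ \cite{Erba} computed the limiting spectrum when $n$ is proportional to $m^2$. Defilippis et al.\ \cite{Def} extended those equations heuristically to smaller $n$, and predicted a phase of harmful overfitting with error of order $(n/m^2)^{2/5}$. Universality theorems for convex estimators, such as \cite{OT,HS}, are designed for sample sizes comparable to the number of unknowns. They do not control the rank, which is not a continuous function of the estimator.

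The closest results concern random semidefinite programs. Hastings \cite{Hastings} and Aspelmeier and Moore \cite{AM} predicted, from the spectral edge of a random matrix, that the ground state of the infinite-component spin glass on $N$ sites has rank of order $N^{2/5}$. Bhardwaj and Narayanan \cite{BN} proved rank lower bounds for the Max-Cut relaxation. The recent paper \cite{RSDP} proves a sharp rank law for a class of random semidefinite programs with a regular spectral edge. The spectral edge governs our problem too. The new difficulty is that, for a non-Gaussian design, the matrix whose edge matters is not independent of the directions in which the optimization perturbs it.

We make three contributions. First, we prove a sharp law for the exact rank of every solution of \eqref{eq:p}, valid for all sub-Gaussian entry distributions. For square matrices with independent entries and small $\rho$, it reads
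\[
\rank(\Bh)\sim\Big(\frac{125}{36\pi^2}\Big)^{1/5}n^{3/5}m^{-1/5}.
\]
Second, we determine the singular values of $\Bh-B$. This proves, for model \eqref{model} and with the exact constant, the overfitting rate predicted in \cite{Def}. Third, we prove two uniform estimates for non-Gaussian designs that play the role of Gordon's min-max inequality \cite{Gordon,TOH}. They need neither a density nor delocalization of the solution.

Section~\ref{sec:rank} states the rank law. Section~\ref{sec:cond} proves the two uniform estimates. Section~\ref{sec:num} compares the formula with the ranks reported in \cite{LZZ}, and Section~\ref{sec:concl} discusses what remains open. The appendices contain the proof of the main theorem and the standard results that we use.

\medskip
\noindent\textbf{Notations and preliminaries.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $\|M\|_{(j)}:=\sum_{i\le j}s_i(M)$. The sub-Gaussian norm of a random variable $x$ is $\inf\{s>0:\E\exp(x^2/s^2)\le2\}$. That of a random vector is the supremum over its unit linear functionals. All limits are taken as $m\to\infty$, and ``with high probability'' (w.h.p.) means with probability tending to one. Constants $c,C$ do not depend on $m$. Terms $o(\cdot)$ are uniform in all quantified variables. We use the scales
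\begin{equation}\label{scales}
\delta:=(n/m^2)^{2/5},\qquad \eta:=\delta\sqrt m,\qquad k:=n^{3/5}m^{-1/5},\qquad \ell:=\log m .
\end{equation}
They satisfy $k\eta^2=n\delta$, $k\eta\sqrt m=n$, $k^2=n\sqrt\delta$ and $k=m\delta^{3/2}$. Finally,
\[
G(\xi):=\sum_{i=1}^n\xi_iX_i,\qquad \xi\in\R^n .
\]

\section{Rank Analysis}\label{sec:rank}
Let $\Sigma$ be a positive definite $m\times m$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. It describes the correlation between the rows of $X_i$. Let $t_*$ minimize
\[
f(t):=\frac qt+\sum_{i=1}^m\frac{\lambda_i}{1-t\lambda_i}
\]
over $0<t<1/\lambda_1$, and put
\begin{equation}\label{constants}
\mu:=\sqrt{f(t_*)},\qquad \omega:=\big(f''(t_*)/2\big)^{1/3},\qquad \chi:=\frac{q}{\mu^2t_*^2}.
\end{equation}
For $\Sigma=I$ these are $\mu=\sqrt m+\sqrt q$, $\omega=\mu^{4/3}(mq)^{-1/6}$ and $\chi=1$. We fix a constant $c_0>0$, which may be arbitrarily small.

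\begin{assumption}\label{a:design}
The dimensions satisfy $c_0\le q/m\le1/c_0$ and $m^{8/9+c_0}\le n\le m^{2-c_0}$. We have $X_i=\Sigma^{1/2}W_i$, where $c_0\le\lambda_m\le\lambda_1\le1/c_0$ and $t_*\lambda_1\le1-c_0$. The $mq$ vectors
\[
w_{ab}:=\big((W_1)_{ab},\dots,(W_n)_{ab}\big)\in\R^n
\]
are independent and identically distributed (i.i.d.), with mean zero, identity covariance and sub-Gaussian norm at most $1/c_0$. Moreover, $\max_{a,b}\big|\|w_{ab}\|^2/n-1\big|\to0$ in probability.
\end{assumption}

The conditions on $w_{ab}$ hold whenever all entries of all $W_i$ are independent copies of one centered sub-Gaussian variable of variance one. They also allow dependent samples. The bound on $t_*\lambda_1$ is the usual condition for a regular spectral edge, and it holds for $\Sigma=I$. Under Assumption~\ref{a:design}, each of $1/\delta$, $\eta$ and $n\delta^2$ exceeds a positive power of $m$.

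The vector part enters through an effective noise level. We regard $Z$ and $\varepsilon$ as deterministic. Random ones that are independent of $X$ are handled by conditioning. Let $Q$ be the orthogonal projection onto the orthogonal complement of the range of $Z$. Define
\begin{equation}\label{gamma0}
\gamma_0\in\underset{\beta}{\arg\min}\Big\{\frac\rho\mu\|\varepsilon+Z(\gamma-\beta)\|+\psi(\beta)\Big\},
\qquad
\sigma:=\frac{\|\varepsilon+Z(\gamma-\gamma_0)\|}{\sqrt n},
\end{equation}
and
\[
\tau:=\frac{\rho}{\sigma\mu\sqrt n},\qquad \nu:=(1-\tau)n .
\]
Without a vector part, $\sigma=\|\varepsilon\|/\sqrt n$, and $\tau$ is asymptotically the ratio of $\rho$ to the noise level $\|G(\varepsilon)\|_2$.

\begin{assumption}\label{a:signal}
We have $p\le n/\ell^2$, the minimizer $\gamma_0$ exists, $\|Q\varepsilon\|\ge c_0\sigma\sqrt n>0$, and $0<\tau\le1-c_0$. The matrix coefficient satisfies
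\begin{equation}\label{signal}
\sum_j\min\Big\{\frac{s_j(B)^2}{\sigma^2},\,\frac mn\Big\}=o(\delta).
\end{equation}
\end{assumption}

There is no lower bound on $\tau$, so the estimator may be arbitrarily close to interpolation. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:design} and \ref{a:signal} hold, and set
\begin{equation}\label{kstar}
k_*:=\Big(\frac{500}{9\pi^2}\Big)^{1/5}\Big(\frac{\chi\nu}{\omega}\Big)^{3/5},
\qquad
s_*:=\frac{5\sigma\nu}{2\mu k_*\sqrt n}.
\end{equation}
Then $k_*\asymp n^{3/5}m^{-1/5}$, and w.h.p.\ every solution of \eqref{eq:p} satisfies
\begin{gather}
\rank(\Bh)=(1+o(1))\,k_*,\label{res:rank}\\
\sum_j\Big(s_j(\Bh-B)-s_*\big(1-(j/k_*)^{2/3}\big)_+\Big)^2=o(k_*s_*^2).\label{res:profile}
\end{gather}
In particular,
\begin{equation}\label{res:risk}
\|\Bh-B\|_F^2=(1+o(1))\,\frac{10\,\sigma^2\nu^2}{7\,n\mu^2k_*}\asymp\sigma^2\Big(\frac n{m^2}\Big)^{2/5}.
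\end{equation}
\end{theorem}

\noindent\textbf{Sketch of proof.}
The complete proof is in Appendix~\ref{app:proof}. After scaling, the dual of \eqref{eq:p} asks for a vector $\xi$ close to the noise direction $e$ for which $\|G(\xi)\|_2$ is small. The singular values of $G(e)$ are close to deterministic numbers $\mu-\Delta_j$, with $\Delta_j\asymp j^{2/3}m^{-1/6}$. We show that replacing $e$ by a nearby unit vector $\xi$ moves them by at most $\sqrt{\chi n}\,\|\xi-e\|$ in Euclidean distance, apart from negligible errors. Lowering the spectral norm to $\mu-x$ therefore improves the dual value by at most
\begin{equation}\label{V}
V(x):=\frac{\nu x}{\mu}-\frac1{2\chi}\sum_j(x-\Delta_j)_+^2 .
\end{equation}
At the maximizer of $V$, about $k_*$ singular values are flattened, and flattening more is strictly worse. This bounds the rank from above. A matching estimate for the primal problem identifies the singular values of $\Bh-B$ and bounds the rank from below. Primal and dual information are combined in this way in \cite{MM} for the lasso, and in \cite{RSDP}.
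\hfill$\blacksquare$

\begin{remark}
The left side of \eqref{signal} is the usual oracle rate for estimating $B$, so the condition says that overfitting dominates the error. It holds for $B=0$, in which case $y$ may be any vector independent of $X$. It holds for every $B$ of rank $r$, whatever its size, once $n\gg r^{5/7}m^{9/7}$. If $s_j(B)=\sigma j^{-a}$ with $a>1/2$, it holds when $n/m\gg m^{4a/(14a-5)}$. This is exactly the boundary of the overfitting phase predicted in \cite{Def}.
\end{remark}

When $\gamma$ is not penalized, as in \cite{ZL}, its dimension may be proportional to $n$.

\begin{corollary}\label{cor}
Let $\psi=0$, and let all entries of the $W_i$ be i.i.d. Then Theorem~\ref{thm:main} holds without the bound on $p$, if $n$ is replaced by $n':=n-\rank(Z)$ in all conditions and formulas and $\sigma:=\|Q\varepsilon\|/\sqrt{n'}$.
\end{corollary}
\begin{proof}
Write $Q=OO\T$, where $O$ has $n'$ orthonormal columns. Minimizing \eqref{eq:p} over $\beta$ leaves a problem with design $O\T X$, noise $O\T\varepsilon$ and no vector part. The vectors $O\T w_{ab}$ satisfy Assumption~\ref{a:design}, the last condition by the Hanson--Wright inequality \cite[Theorem 6.2.1]{V}.
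\end{proof}

\section{A Coarse Conditioning Method}\label{sec:cond}
Throughout this section Assumption~\ref{a:design} holds, $e\in\R^n$ is a deterministic unit vector, and $Q$ is a deterministic orthogonal projection with $\rank(I-Q)\le n/\ell^2$. We fix $L\ge1$, on which constants may depend, and study $G(\xi)$ on the cap
\[
\mathcal C:=\{\xi\in\R^n:\ \|\xi\|=1,\ \|\xi-e\|\le L\sqrt\delta\}.
\]
The gaps $\Delta_j\asymp\eta(j/k)^{2/3}$ are defined in Appendix~\ref{app:prelim}. For a single $\xi$, rigidity (Lemma~\ref{lem:rigid}) says that $s_j(G(\xi))$ is close to $\mu-\Delta_j$. We need estimates that hold for all $\xi\in\mathcal C$ at once.

For a Gaussian design, one can condition on $G(e)$, and the rest of $X$ stays random. For a design with entries $\pm1$, the matrix $G(e)$ may determine all of $X$. We therefore reveal $G(e)$ only to accuracy $\sqrt\delta$.

\subsection{Conditional Concentration and Conditional Means}
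Partition $\R$ into intervals of length $\sqrt\delta$, called cells. Let $\mathcal F$ be the $\sigma$-field that records the cell of $\ip{e}{w_{ab}}$ for each $(a,b)$, and let $\EF$ denote conditional expectation. Given $\mathcal F$, the vectors $w_{ab}$ remain independent. Set
\[
\Gb:=\EF G(e),\qquad X^\circ:=X-\EF X,\qquad G^\circ(\xi):=G(\xi)-\EF G(\xi).
\]
Each of $\Gb$, $G(\xi)$ and $2G(\xi)-\Gb$, for $\xi\in\mathcal C$, is $\Sigma^{1/2}$ times a matrix with i.i.d.\ centered entries of bounded sub-Gaussian norm. The variances lie in $[1-\delta,1]$, $\{1\}$ and $[1,1+C\delta]$, respectively. For the last one, use $(2a-b)^2=2a^2-b^2+2(a-b)^2$. Thus Lemma~\ref{lem:rigid} applies to all three after rescaling.

Call a cell regular if its probability is at least $m^{-10}$. There are at most $C\sqrt{\ell/\delta}$ regular cells, and the others have total probability at most $m^{-9}$. We work on the high probability event that only regular cells occur. Conditioning on a regular cell multiplies exponential moments by at most $m^{10}$. By Jensen's inequality, $w_{ab}$ then has conditional sub-Gaussian norm at most $C\sqrt\ell$. It follows that $\|\EF w_{ab}\|\le C\sqrt\ell$, and that
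\begin{equation}\label{resid}
\ip{\xi}{w_{ab}}-\EF\ip{e}{w_{ab}},\qquad\xi\in\mathcal C,
\end{equation}
has conditional sub-Gaussian norm at most $C\sqrt{\ell\delta}$. Now let $\Phi$ be a convex function, $\Lambda$-Lipschitz in Frobenius norm, that may depend on $\mathcal F$ and $\xi$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{condconc}
\mathbb P\Big(\big|\Phi(G^\circ(\xi))-\EF\Phi(G^\circ(\xi))\big|>C\Lambda\ell^{3/2}\sqrt{n\delta}\ \Big|\ \mathcal F\Big)\le\exp(-12n\ell).
\end{equation}

The cap $\mathcal C$ has an $m^{-10}$-net with at most $\exp(11n\ell)$ points. Moreover, $G(\cdot)$ and $G^\circ(\cdot)$ are $Cm^2$-Lipschitz w.h.p. We can therefore pass from \eqref{condconc} to all of $\mathcal C$ by a union bound and approximation. We call this \emph{the net argument}.

It remains to identify the conditional means, for which a union bound over the net is too expensive. The key observation is that they depend on $\xi$ only through a few probability laws on the real line. Define
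\begin{gather*}
\mathcal B:=\big\{b\in\R^{m\times q}:\ \|b\|_*\le Lk\eta,\ \|b\|_F\le L\sqrt{n\delta}\big\},\\
\Psi(M):=\max_{b\in\mathcal B}\Big\{\ip Mb-\sum_j(\mu-\Delta_j)s_j(b)\Big\}.
\end{gather*}

\begin{lemma}\label{lem:means}
W.h.p., for all $\xi\in\mathcal C$ and $j\le Lk$,
\begin{gather*}
\EF\Psi(G(\xi))=o(n\delta),\qquad
\EF\|G(\xi)\|_{(j)}=\sum_{i\le j}(\mu-\Delta_i)+o(k\eta),\\
\EF\|2G(\xi)-\Gb\|_{(j)}\le\mu j+Ck\eta .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\Phi$ be $\Psi$ or $\eta\|\cdot\|_{(j)}$, and let $M(\xi)$ be $G(\xi)$ or $2G(\xi)-\Gb$. The function $\Phi$ is convex. It is $C\sqrt{n\delta}$-Lipschitz in Frobenius norm and $Ck\eta$-Lipschitz in spectral norm.

First fix $\xi$. By Lemma~\ref{lem:conc}, $\Phi(M(\xi))-\E\Phi(M(\xi))$ has sub-Gaussian norm at most $C\sqrt{\ell n\delta}$. On the event of Lemma~\ref{lem:rigid}, von Neumann's inequality gives $0\le\Psi(G(\xi))\le Lk\eta=o(n\delta)$. That lemma also gives the other two estimates for the random variables themselves, with probability at least $1/2$. Hence all three estimates hold with $\E$ in place of $\EF$. Conditional expectation does not increase the sub-Gaussian norm, so
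\begin{equation}\label{onexi}
\mathbb P\big(|\EF\Phi(M(\xi))-\E\Phi(M(\xi))|>n\delta/\ell\big)\le2\exp(-cn\delta/\ell^3).
\end{equation}

Next we assign a type to each $\xi\in\mathcal C$. Given any regular cell, the variable \eqref{resid} lies in $[-C\ell\sqrt\delta,C\ell\sqrt\delta]$ outside probability $m^{-20}$. Round it to the nearest point of a grid of mesh $\delta/\ell$ in this interval. The grid has at most $C\ell^2/\sqrt\delta$ points. The type of $\xi$ records, for each regular cell, the probability of each grid point to accuracy $m^{-21}$, and the mean of \eqref{resid} to accuracy $m^{-2}$. The logarithm of the number of types is at most
\[
C\sqrt{\ell/\delta}\cdot(\ell^2/\sqrt\delta)\cdot\ell\le C\ell^4/\delta .
\]
This is $o(n\delta/\ell^3)$, because $n\delta^2$ exceeds a power of $m$. By \eqref{onexi}, w.h.p.\ the lemma holds for one representative of every type.

Finally, let $\xi,\xi'$ have the same type. Given $\mathcal F$, couple $\ip{\xi}{w_{ab}}$ with $\ip{\xi'}{w_{ab}}$, independently over $(a,b)$, so that the rounded variables agree outside probability $m^{-20}$. Each difference then has $L^4$ norm at most $C\delta/\ell$, and its mean is at most $m^{-2}$ in absolute value. By Lata\l a's bound \eqref{latala}, the expected value of $\|M(\xi)-M(\xi')\|_2$ in this coupling is at most $C\sqrt m\,\delta/\ell=C\eta/\ell$. Therefore
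\[
|\EF\Phi(M(\xi))-\EF\Phi(M(\xi'))|\le Cn\delta/\ell .\qedhere
\]
\end{proof}

\subsection{Matrices near the Spectral Edge}
Let $K:=\lceil\ell^{33}k\rceil$. Then $\Delta_K\asymp\ell^{22}\eta$, $K=o(m)$, and $K^2/n$ is at most a negative power of $m$. Let the columns of $U_K$ and $V_K$ be the top $K$ left and right singular vectors of $\Gb$. Put
\[
\mathcal N:=\{U_KAV_K\T:A\in\R^{K\times K}\},
\]
and let $\mathcal P$ be the orthogonal projection onto $\mathcal N$. We measure how far a matrix is from the edge by
\[
\mathcal E(b):=(\mu+1)\|b\|_*-\ip{\Gb}{b},
\]
and we put $\mathcal T:=\{b\in\mathcal B:\mathcal E(b)\le\ell n\delta\}$. All these objects are determined by $\mathcal F$. For any $b$, write $b=b'+b''$, where $b'$ collects the terms of the singular value decomposition with singular value at most $\ell^{14}\eta$.

\begin{lemma}\label{lem:edge}
W.h.p.\ the following hold.
\begin{enumerate}
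\item[(a)] For all $b$, we have $\mathcal E(b)\ge0$ and $\|b-\mathcal Pb\|_F^2\le2\|b\|_2\,\mathcal E(b)/\Delta_K$.
\item[(b)] For all $v\in\mathcal N$, we have $\|\Sigma^{1/2}v\|_F^2=(\chi+o(1))\|v\|_F^2$.
\item[(c)] For all $b\in\mathcal T$, we have $\|b'-\mathcal Pb'\|_F\le\sqrt{n\delta}/\ell^3$. There is a set $\mathcal V$, determined by $\mathcal F$, with $\log|\mathcal V|\le n/\ell^5$, such that each $b\in\mathcal T$ is within Frobenius distance $3\sqrt{n\delta}/\ell^3$ of some $v(b)\in\mathcal V$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rigid}, w.h.p.\ $\|\Gb\|_2\le\mu+1$ and $(1-o(1))\mu\le s_K(\Gb)\le\mu+1-\Delta_K$.

(a) Let $b=\sum_js_ju_jv_j\T$ be a singular value decomposition, and put
\[
\pi_j:=\|(I-U_KU_K\T)u_j\|^2+\|(I-V_KV_K\T)v_j\|^2 .
\]
Split $\Gb$ into its top $K$ singular terms and the rest. The arithmetic--geometric mean inequality then gives $u_j\T\Gb v_j\le\mu+1-\Delta_K\pi_j/2$. Thus $\mathcal E(b)\ge\frac12\Delta_K\sum_js_j\pi_j$. On the other hand, $\|b-\mathcal Pb\|_F^2\le\sum_js_j^2\pi_j$.

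(b) Fix a small real number $a$. Replacing $\Sigma$ by $\Sigma+a\Sigma^2$ moves $t_*$ by $O(|a|)$, so the edge stays regular. The new value of $\mu^2$ is at most the value of the new function $f$ at the old point $t_*$, namely
\[
\mu^2+a\sum_i\frac{\lambda_i^2}{(1-t_*\lambda_i)^2}+O(a^2m)=\mu^2\big(1+a\chi+O(a^2)\big).
\]
Here we used $f'(t_*)=0$. For a unit vector $u$ in the range of $U_K$, Lemma~\ref{lem:rigid} now gives
\begin{align*}
(1-o(1))\mu^2\le\|\Gb\T u\|^2
&\le\|(I+a\Sigma)^{1/2}\Gb\|_2^2\cdot u\T(I+a\Sigma)^{-1}u\\
&\le\mu^2\big(1+a(\chi-u\T\Sigma u)+O(a^2)+o(1)\big).
\end{align*}
Using both signs of $a$ and letting $a\to0$, we get $u\T\Sigma u=\chi+o(1)$ uniformly. Apply this to the columns of $v$.

(c) We have $\mathcal E(b)=\mathcal E(b')+\mathcal E(b'')$, so both terms are at most $\ell n\delta$. The first claim follows from (a). The matrices $\mathcal Pb'$ lie in a ball of dimension $K^2$, which has a $\sqrt{n\delta}/\ell^3$-net with at most $\exp(CK^2\ell)$ points.

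For the other part, $\|b''\|_*\le\|b\|_F^2/(\ell^{14}\eta)\le L^2k\eta/\ell^{14}$. Let $\Gamma$ be $\Sigma^{1/2}$ times an independent standard Gaussian matrix, and let $s^2:=\ell^{14}\delta$. Then
\[
s\ip{\Gamma}{b''}\le\big(\|\Gb+s\Gamma\|_2-\mu\big)_+\|b''\|_*+\mathcal E(b'').
\]
Lemmas~\ref{lem:rigid} and \ref{lem:conc} give $\E(\|\Gb+s\Gamma\|_2-\mu)_+\le C\ell^{14}\eta$. By Markov's inequality, w.h.p.
\[
\EF\sup_{b\in\mathcal T}\ip{\Gamma}{b''}\le2\ell n\delta/s .
\]
By Sudakov's inequality \eqref{sudakov} and $\lambda_m\ge c_0$, the matrices $b''$ have a $\sqrt{n\delta}/\ell^3$-net with at most $\exp(Cn/\ell^6)$ points. Let $\mathcal V$ consist of the sums of points of the two nets.
\end{proof}

\begin{lemma}\label{lem:iso}
W.h.p., for all $v\in\mathcal N\cup\mathcal V$,
\begin{gather*}
\|X^\circ\vc(v)\|^2=(1+o(1))\,n\|\Sigma^{1/2}v\|_F^2,\\
|\ip{G^\circ(e)}{v}|=o(\sqrt{n\delta})\|v\|_F,\qquad
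\|(I-Q)X^\circ\vc(v)\|=o(\sqrt n)\|v\|_F .
\end{gather*}
\end{lemma}
\begin{proof}
We have $X^\circ\vc(v)=\sum_{a,b}(\Sigma^{1/2}v)_{ab}\,w^\circ_{ab}$, where $w^\circ_{ab}:=w_{ab}-\EF w_{ab}$. W.h.p.\ all $\|w_{ab}^\circ\|^2$ equal $(1+o(1))n$. The diagonal terms of the squared norm therefore give the main term. By \eqref{chaos}, the off-diagonal sum is at most $Cn\|v\|_F^2/\ell$ in absolute value, outside conditional probability $2\exp(-cn/\ell^4)$. Take a union bound over $\mathcal V$ and over a $1/4$-net of the unit sphere of $\mathcal N$. The off-diagonal sum is a quadratic form in $v$, so the net controls it on all of $\mathcal N$.

Given $\mathcal F$, the variable $\ip{G^\circ(e)}v$ is centered with sub-Gaussian norm at most $C\sqrt\delta\|v\|_F$. For a unit vector $a$, the variable $\ip a{X^\circ\vc(v)}$ is centered with sub-Gaussian norm at most $C\sqrt\ell\|v\|_F$. Use the same union bound, together with a net of the unit sphere in the range of $I-Q$. This gives the bounds $C\sqrt{n\delta/\ell^5}\|v\|_F$ and $C\sqrt{n/\ell}\|v\|_F$.
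\end{proof}

\subsection{Uniform Estimates for the Dual and Primal Problems}
The first estimate limits how far a choice of $\xi$ can deform the edge of the spectrum.

\begin{proposition}\label{prop:dual}
W.h.p., for every $\xi\in\mathcal C$, the matrix $Y:=G(\xi)-\mathcal PG^\circ(\xi)$ satisfies
\begin{equation}\label{dual1}
\|G(\xi)-Y\|_F^2\le\chi n\|\xi-e\|^2+o(n\delta),
\end{equation}
and, for each fixed $a>0$,
\begin{equation}\label{dual2}
s_j(Y)=\mu-\Delta_j+o(\eta),\qquad ak\le j\le Lk/2 .
\end{equation}
\end{proposition}
\begin{proof}
For $v\in\mathcal N$ we have $\ip{G^\circ(\xi)}v=\ip{G^\circ(e)}v+\ip{\xi-e}{X^\circ\vc(v)}$. So \eqref{dual1} follows from Lemmas~\ref{lem:edge}(b) and \ref{lem:iso}.

Fix $\xi$ and $j\le Lk$. The matrix $G^\circ(\xi)$ is conditionally centered, and hence
\[
\EF\|\mathcal PG^\circ(\xi)\|_F^2\le CK^2\ell\delta=o(n\delta).
\]
Thus the last two estimates of Lemma~\ref{lem:means} hold with $Y$ in place of $G(\xi)$. Apply \eqref{condconc} with $\Lambda=C\sqrt k$. Outside conditional probability $2\exp(-12n\ell)$,
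\[
\|Y\|_{(j)}\ge\mu j-\ell^2k\eta,\qquad\|2Y-\Gb\|_{(j)}\le\mu j+\ell^2k\eta .
\]
Let $\Pi$ be the sum of $u_iv_i\T$ over the top $j$ singular vector pairs of $Y$. Then
\[
\ip{\Gb}{\Pi}=2\ip Y\Pi-\ip{2Y-\Gb}{\Pi}\ge\mu j-3\ell^2k\eta .
\]
So $\mathcal E(\Pi)\le4\ell^2k\eta$, and Lemma~\ref{lem:edge}(a) gives $\|\Pi-\mathcal P\Pi\|_F\le\sqrt k/\ell^3$. On this event, $\|Y\|_{(j)}$ therefore equals
\[
\Phi:=\max\big\{\ip Y\Pi:\ \|\Pi\|_2\le1,\ \|\Pi\|_*\le j,\ \|\Pi-\mathcal P\Pi\|_F\le\sqrt k/\ell^3\big\}.
\]
Both quantities have conditional second moments at most $m^C$, so their conditional means differ by $o(1)$. Now
\[
\ip Y\Pi=\ip{\EF G(\xi)}\Pi+\ip{G^\circ(\xi)}{\Pi-\mathcal P\Pi}.
\]
Thus $\Phi$ is a convex function of $G^\circ(\xi)$ with the smaller Lipschitz constant $\sqrt k/\ell^3$. A second use of \eqref{condconc} gives
\[
\|Y\|_{(j)}=\sum_{i\le j}(\mu-\Delta_i)+o(k\eta)
\]
outside conditional probability $3\exp(-12n\ell)$. By the net argument, w.h.p.\ this holds for all $\xi$ and $j$. Finally, $s_j(Y)$ lies between the averages of $s_i(Y)$ over the $\lfloor a'k\rfloor$ indices just before $j$ and just after $j$. Letting $a'\to0$ proves \eqref{dual2}.
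\end{proof}

The second estimate applies to all candidate primal solutions simultaneously.

\begin{proposition}\label{prop:primal}
W.h.p.\ the following holds for every $b\in\mathcal B$ with $\mu\|b\|_*-\ip{G(e)}b\le Ln\delta$. There is $u\in\R^n$ with
\begin{equation}\label{primal1}
n\|u\|^2=\|\Sigma^{1/2}b\|_F^2+o(n\delta),\qquad\ip ue=o(\delta),\qquad\|(I-Q)u\|=o(\sqrt\delta),
\end{equation}
such that, for all $\xi\in\mathcal C$,
\begin{equation}\label{primal2}
\ip{G(\xi)}b\le\sum_j(\mu-\Delta_j)s_j(b)+n\ip u\xi+o(n\delta).
\end{equation}
Moreover,
\begin{equation}\label{primal3}
\|\Sigma^{1/2}b\|_F^2\ge\chi\|b'\|_F^2+c_0\|b''\|_F^2-o(n\delta).
\end{equation}
\end{proposition}
\begin{proof}
W.h.p.\ $\|2G(e)-\Gb\|_2\le\mu+C\eta$. Writing $\Gb=2G(e)-(2G(e)-\Gb)$, we see that $\mathcal E(b)\le Cn\delta$, so $b\in\mathcal T$. Put $u:=X^\circ\vc(v(b))/n$. Then \eqref{primal1} follows from Lemmas~\ref{lem:edge}(c) and \ref{lem:iso}.

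For fixed $\xi$, consider
\[
\Phi:=\sup_{b\in\mathcal T}\Big\{\ip{G(\xi)}b-\ip{G^\circ(\xi)}{v(b)}-\sum_j(\mu-\Delta_j)s_j(b)\Big\}.
\]
By Lemma~\ref{lem:means} and the maximal inequality for sub-Gaussian variables,
\[
\EF\Phi\le\EF\Psi(G(\xi))+C\sqrt{\ell\delta}\,\sqrt{n\delta}\,\sqrt{\log(2|\mathcal V|)}=o(n\delta).
\]
As a function of $G^\circ(\xi)$, $\Phi$ is a supremum of affine functions with slopes $b-v(b)$. It is therefore convex and $3\sqrt{n\delta}/\ell^3$-Lipschitz. By \eqref{condconc} and the net argument, w.h.p.\ $\Phi\le o(n\delta)$ for all $\xi\in\mathcal C$. This is \eqref{primal2}.

The row spaces of $b'$ and $b''$ are orthogonal, so $\|\Sigma^{1/2}b\|_F^2=\|\Sigma^{1/2}b'\|_F^2+\|\Sigma^{1/2}b''\|_F^2$. Now \eqref{primal3} follows from Lemma~\ref{lem:edge}(b), (c) and $\lambda_m\ge c_0$.
\end{proof}

\section{Comparison with Numerical Experiments}\label{sec:num}
Table~\ref{tab} compares \eqref{kstar} with the ranks in \cite[Tables 5 and 6]{LZZ}, at the smallest $\rho$ reported for each problem size. We take $\Sigma=I$ and $\tau=0$, and fit no parameter. For unpenalized $\gamma$ we use $\nu=n-p$, as in Corollary~\ref{cor}. For the lasso, which selects at most six coordinates in these runs, we use $\nu=n$.

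\begin{table}[ht]
\centering
\caption{Ranks reported in \cite{LZZ} and the values of $k_*$.}\label{tab}
\begin{tabular}{cccccccc}
\toprule
&&&&\multicolumn{2}{c}{Unpenalized $\gamma$}&\multicolumn{2}{c}{Lasso on $\gamma$}\\
\cmidrule(lr){5-6}\cmidrule(lr){7-8}
$n$&$m$&$q$&$p$&Reported&$k_*$&Reported&$k_*$\\
\midrule
500&300&200&300&6&6.5&11&11.2\\
500&300&300&300&6&6.2&11&10.8\\
1000&400&300&400&11&11.7&15&15.9\\
1000&400&400&400&11&11.4&17&15.4\\
\bottomrule
\end{tabular}
\end{table}

The formula is within one of the reported rank in seven of the eight cases. For the same values of $\nu$, the Barvinok--Pataki bound ranges from $19$ to $44$. These experiments have stronger signals than \eqref{signal} permits, and the lasso runs have a larger $p$ than Assumption~\ref{a:signal} permits. The agreement therefore suggests that the law extends beyond our assumptions, but Theorem~\ref{thm:main} does not imply it.

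\section{Conclusion and Discussion}\label{sec:concl}
When overfitting dominates, the rank, the spurious spectrum and the error of nuclear norm regression obey sharp laws. These depend on the matrix design only through the three numbers $\mu$, $\omega$ and $\chi$, and not on the distribution of its entries. The rank is polynomially smaller than the Barvinok--Pataki bound. It is polynomially larger than the value $n/m$ suggested by counting parameters.

We have not treated signals that violate \eqref{signal}, nor designs with correlation along both rows and columns. The restriction $n\ge m^{8/9+c_0}$ comes from counting types in Lemma~\ref{lem:means}, and we do not expect it to be optimal.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Put $e:=(\varepsilon+Z(\gamma-\gamma_0))/(\sigma\sqrt n)$. This is a deterministic unit vector with $\|Qe\|\ge c_0$. We work on the events of Propositions~\ref{prop:dual} and \ref{prop:primal}, with $L$ a sufficiently large constant. We also assume the conclusion of Lemma~\ref{lem:rigid} for $G(e)$ and, after normalization, for $G((I-Q)e)$.

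\medskip
\noindent\textbf{Step 1: normalization.}
Write $B=B_1+B_2$, where $B_1$ collects the singular values larger than $\sigma\sqrt{m/n}$, and let $r:=\rank(B_1)$. By \eqref{signal}, $rm=o(n\delta)$ and $\|B_2\|_F^2=o(\sigma^2\delta)$. By Markov's inequality, w.h.p.\ $z':=\sqrt nX\vc(B_2)/\sigma$ has norm $o(n\sqrt\delta)$. Define the concave function
\[
D(\xi):=\ip{ne+z'}{\xi}-\frac{\tau n}2\|\xi\|^2 .
\]
It satisfies
\begin{equation}\label{D}
D(\xi)-D(e)=\frac\nu2(\|\xi\|^2-1)-\frac n2\|\xi-e\|^2+\ip{z'}{\xi-e}.
\end{equation}
Take any solution $(\Bh,\hat\gamma)$ of \eqref{eq:p}, and set
\[
\theta:=\frac{\sqrt n}\sigma B_1,\quad
h:=\frac{\sqrt n}\sigma(\Bh-B_1),\quad
g:=\frac{\sqrt n}\sigma Z(\hat\gamma-\gamma_0),\quad
\hat\xi:=\frac{ne+z'-X\vc(h)-g}{\tau n}.
\]
The residual in \eqref{eq:p} equals $(\rho/\mu)\hat\xi$. The optimality conditions for \eqref{eq:p} and \eqref{gamma0} are
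\begin{equation}\label{kkt}
G(\hat\xi)\in\mu\,\partial\|\cdot\|_*(\theta+h),\qquad
\frac\rho\mu Z\T\hat\xi\in\partial\psi(\hat\gamma),\qquad
\frac\rho\mu Z\T e\in\partial\psi(\gamma_0).
\end{equation}
Up to scaling and an additive constant, the optimal value is
\[
F:=\frac{\tau n}2\|\hat\xi\|^2+\mu\big(\|\theta+h\|_*-\|\theta\|_*\big)+\frac{\psi(\hat\gamma)-\psi(\gamma_0)}{\tau\sigma^2}.
\]
By \eqref{kkt}, the second term is at most $\ip{G(\hat\xi)}h$, and the third lies between $\ip eg$ and $\ip{\hat\xi}g$. Hence
\begin{equation}\label{upper}
F\le D(\hat\xi),\qquad\|G(\hat\xi)\|_2\le\mu .
\end{equation}
For a lower bound, use $\frac12\|\hat\xi\|^2\ge\ip{\hat\xi}\zeta-\frac12\|\zeta\|^2$. Mirsky's inequality also gives $\|\theta+h\|_*-\|\theta\|_*\ge\|h\|_*-2\sqrt r\|h\|_F$. Consequently,
\begin{equation}\label{lower}
F\ge D(\zeta)+\mu\|h\|_*-\ip{G(\zeta)}h-o(\sqrt{n\delta})\|h\|_F
\qquad\text{whenever }(I-Q)(\zeta-e)=0 .
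\end{equation}

\medskip
\noindent\textbf{Step 2: the scalar problem.}
The concave function $V$ in \eqref{V} is maximized at the point $x_*$ where the numbers $\beta_j:=(x_*-\Delta_j)_+/\chi$ sum to $\nu/\mu$. By \eqref{gaps}, $x_*\asymp\eta$. Let $k'$ be the number of positive $\beta_j$. By \eqref{gaps} again,
\[
x_*\sim\frac\omega{2\mu}\Big(\frac{3\pi k'}2\Big)^{2/3},\qquad
\frac{\chi\nu}\mu\sim k'x_*\int_0^1(1-t^{2/3})\,dt=\frac25k'x_* .
\]
Solving these relations gives $k'\sim k_*$ and
\begin{equation}\label{beta}
\sum_j\Big(\beta_j-\frac{5\nu}{2\mu k_*}\big(1-(j/k_*)^{2/3}\big)_+\Big)^2=o(n\delta).
\end{equation}
The maximum is $V_*=\nu x_*/\mu-\frac\chi2\sum_j\beta_j^2$, and $0\le V_*\le Cn\delta$. We have $V''\le-ck$ almost everywhere on $[x_*/2,\infty)$. So $V(x)\ge V_*-o(n\delta)$ implies $x=x_*+o(\eta)$.

\medskip
\noindent\textbf{Step 3: the dual bound.}
Consider the convex set
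\[
\Xi:=\{\xi:\ \|G(\xi)\|_2\le\mu,\ D(\xi)\ge D(e)-n\delta\}.
\]
It contains $\mu e/(\mu+1)$. Fix a large constant $L_0$, and take $\xi\in\Xi$ with $\|\xi-e\|\le L_0\sqrt\delta$. Put $\xi':=\xi/\|\xi\|$ and $x:=\mu-\|G(\xi')\|_2$. Then $\|\xi\|\le\mu/(\mu-x)$, and
\[
\|\xi-e\|^2=(\|\xi\|-1)^2+\|\xi\|\,\|\xi'-e\|^2\ge\|\xi'-e\|^2-o(\delta).
\]
Let $Y$ be given by Proposition~\ref{prop:dual} at $\xi'$. By \eqref{dual1} and Mirsky's inequality,
\begin{equation}\label{mirsky}
\sum_j\big(s_j(Y)-s_j(G(\xi'))\big)^2\le\chi n\|\xi-e\|^2+o(n\delta).
\end{equation}
Keeping the indices $k\le j\le2k$ and using \eqref{dual2}, we get $x\le C(1+L_0)\eta$. Here $C$ does not depend on $L_0$ or $L$. By \eqref{D} and the definition of $\Xi$, it follows that
\[
\|\xi-e\|^2\le C(1+L_0)\delta,\qquad\|\xi\|^2\ge1-C\delta .
\]
For large $L_0$, the first bound is strictly smaller than $L_0^2\delta$. By convexity, all of $\Xi$ lies within distance $L_0\sqrt\delta$ of $e$. The second bound gives $x\ge-C\eta$, and so $\frac12(\|\xi\|^2-1)\le x/\mu+o(\delta)$.

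Let $R$ be the multiplicity of the largest singular value of $G(\xi)$. Then $s_j(G(\xi'))\le\mu-x$ for all $j$, with equality for $j\le R$. By \eqref{dual2}, the left side of \eqref{mirsky} is at least
\[
\sum_j(x-\Delta_j)_+^2+\sum_{j\le\min\{R,2k_*\}}(\Delta_j-x)_+^2-o(n\delta).
\]
Indeed, no index contributes to both sums, and only indices $j\le Lk/2$ contribute. The indices $j<ak$ contribute $O(an\delta)$, where $a$ is arbitrarily small. Inserting these bounds in \eqref{D}, we obtain for all $\xi\in\Xi$
\begin{equation}\label{dualbound}
D(\xi)\le D(e)+V(x)-\frac1{2\chi}\sum_{j\le\min\{R,2k_*\}}(\Delta_j-x)_+^2+o(n\delta).
\end{equation}
Whether or not $\hat\xi\in\Xi$, this and \eqref{upper} imply
\begin{equation}\label{Fupper}
F\le D(\hat\xi)\le D(e)+V_*+o(n\delta).
\end{equation}

\medskip
\noindent\textbf{Step 4: the primal bound.}
Let $b$ satisfy the hypotheses of Proposition~\ref{prop:primal} with some constant that is small compared with $L$, and let $0\le x\le x_*$. Take $u$ from that proposition and put
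\[
\zeta:=e-Qu+\alpha Qe .
\]
By \eqref{primal1}, $\|\zeta\|^2=1+2\alpha\|Qe\|^2+o(\sqrt\delta)$ for $|\alpha|\le\sqrt\delta$. We can therefore choose $\alpha=o(\sqrt\delta)$ so that $\|\zeta\|=1+x/\mu$. Then $\zeta$ is admissible in \eqref{lower}, $\|\zeta-e+u\|=o(\sqrt\delta)$, and $\zeta/\|\zeta\|\in\mathcal C$. From \eqref{D}, \eqref{primal1} and \eqref{primal2} we get
\begin{equation}\label{test}
\begin{aligned}
D(\zeta)&=D(e)+\frac{\nu x}\mu-\frac12\|\Sigma^{1/2}b\|_F^2+o(n\delta),\\
\mu\|b\|_*-\ip{G(\zeta)}b&\ge\sum_j(\Delta_j-x)s_j(b)+\|\Sigma^{1/2}b\|_F^2-o(n\delta).
\end{aligned}
\end{equation}

We check that this applies to $b=h$. Let $t:=\max\{1,\|h\|_F/\sqrt{n\delta}\}$. Compare \eqref{Fupper} with \eqref{lower}, first at $\zeta=e$ and then at $\zeta=(I-Q)e$. For the second choice, $\|G(\zeta)\|_2\le(\mu+1)\sqrt{1-c_0^2}$ and $D(\zeta)\ge D(e)-Cn$. We obtain
\[
\mu\|h\|_*-\ip{G(e)}h\le Ctn\delta,\qquad\|h\|_*\le Ctk\eta,
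\]
with $C$ independent of $L$. So \eqref{test} applies to $b=h/t$. If $t>1$, then $\|b\|_F^2=n\delta$. Taking $x=0$ in \eqref{test} and using \eqref{lower} then gives
\[
F\ge D(e)-Cn\delta+(c_0-o(1))\,tn\delta .
\]
By \eqref{Fupper}, $t\le C$. Hence \eqref{test} applies to $h$ itself.

Now take $b=h$ and $x=x_*$, and write $s_j:=s_j(h)$. Since $\Delta_j-x_*\ge-\chi\beta_j$, the estimates \eqref{lower}, \eqref{test} and \eqref{primal3} yield
\[
F\ge D(e)+\frac{\nu x_*}\mu-\chi\sum_j\beta_js_j+\frac\chi2\|h'\|_F^2+\frac{c_0}2\|h''\|_F^2-o(n\delta).
\]
An index with $s_j\le\ell^{14}\eta$ contributes $\frac\chi2(s_j-\beta_j)^2-\frac\chi2\beta_j^2$. Every other index has $\beta_j=o(s_j)$, and contributes at least $\frac{c_0}4(s_j-\beta_j)^2$. Therefore
\begin{equation}\label{Flower}
F\ge D(e)+V_*+c\sum_j(s_j-\beta_j)^2-o(n\delta).
\end{equation}

\medskip
\noindent\textbf{Step 5: conclusion.}
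By \eqref{Fupper} and \eqref{Flower}, $\sum_j(s_j-\beta_j)^2=o(n\delta)$. Since $\Bh-B=\sigma h/\sqrt n-B_2$, this and \eqref{beta} prove \eqref{res:profile}. Then \eqref{res:risk} follows from $\int_0^1(1-t^{2/3})^2dt=8/35$.

For each fixed $a>0$, we have $\beta_j\ge c_a\eta$ when $j\le(1-a)k_*$. Thus $\rank(h)\ge(1-o(1))k_*$. Since $r=o(k)$, the same lower bound holds for $\rank(\Bh)$.

For the upper bound, \eqref{Fupper} and \eqref{Flower} give $D(\hat\xi)\ge D(e)+V_*-o(n\delta)$. So $\hat\xi\in\Xi$, and \eqref{dualbound} applies to it. By Step 2, the corresponding $x$ equals $x_*+o(\eta)$, and
\[
\sum_{j\le\min\{R,2k_*\}}(\Delta_j-x_*)_+^2=o(n\delta).
\]
By \eqref{gaps}, this forces $R\le(1+o(1))k_*$. The first condition in \eqref{kkt} implies that the largest $\rank(\Bh)$ singular values of $G(\hat\xi)$ all equal $\mu$. Hence $\rank(\Bh)\le R$, which proves \eqref{res:rank}.
\hfill$\blacksquare$

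\section{Preliminaries on Random Matrices}\label{app:prelim}
Let $W$ be an $m\times q$ matrix with i.i.d.\ centered entries of variance one. The eigenvalue counting measure of $W\T\Sigma W$ is approximated by the deformed Marchenko--Pastur measure $\varrho$ of total mass $q$. Its transform $t(z)=\int(z-x)^{-1}\varrho(dx)$ solves $f(t(z))=z$, and its upper edge is $\mu^2$; see \cite[Section 2]{KY}.

Under Assumption~\ref{a:design}, we have $t_*\asymp1$ and $f''(t_*)\asymp m$, and $f/m$ is analytic and bounded on a disc of fixed radius around $t_*$. Expanding $f$ shows that the upper edge is regular. It also shows that the density of $\varrho$ at $\mu^2-x$ is
\[
\pi^{-1}\omega^{-3/2}\sqrt x\,\big(1+O(\sqrt{x/m})\big),\qquad0<x\le cm .
\]
Let $J:=\lfloor c'm\rfloor$ for a small constant $c'$. For $j\le J$, define $\Delta_j$ by requiring that $\varrho$ have mass $j-\frac12$ above $(\mu-\Delta_j)^2$. For $j>J$, put $\Delta_j:=\Delta_J$. Then
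\begin{equation}\label{gaps}
\Delta_j\asymp\eta\Big(\frac jk\Big)^{2/3},\qquad
\Delta_j\sim\frac\omega{2\mu}\Big(\frac{3\pi j}2\Big)^{2/3}\quad\text{if }1\ll j\ll m .
\end{equation}
We use the following weak form of eigenvalue rigidity. It is contained in \cite[Theorem 2.10]{BEKYY} for $\Sigma=I$. For general $\Sigma$, it follows from rigidity near a regular edge \cite[Section 3]{KY}; see also \cite{Yang}.

\begin{lemma}\label{lem:rigid}
Let $m$, $q$ and $\Sigma$ satisfy Assumption~\ref{a:design}, and let the entries of $W$ have sub-Gaussian norm at most $C$. With probability $1-o(1)$, uniformly over such entry distributions,
\[
|s_j(\Sigma^{1/2}W)-(\mu-\Delta_j)|\le1\qquad\text{for all }j\le J .
\]
On this event, $s_j(\Sigma^{1/2}W)\le\mu-\Delta_j+1$ for all $j$.
\end{lemma}

The next lemma is a standard consequence of Talagrand's inequality.

\begin{lemma}\label{lem:conc}
Let $M$ be an $m\times q$ matrix, with $q\asymp m$, whose entries are independent and have sub-Gaussian norm at most $s$. If $\Phi$ is convex and $\Lambda$-Lipschitz in Frobenius norm, then $\Phi(M)-\E\Phi(M)$ has sub-Gaussian norm at most $C\Lambda s\sqrt\ell$.
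\end{lemma}
\begin{proof}
Write $M=M_1+M_2$, where $M_2$ keeps the entries larger than $Cs\sqrt\ell$ in absolute value. Talagrand's inequality \cite[Theorem 5.2.16]{V} gives the bound for $\Phi(M_1)$. By the Cauchy--Schwarz inequality applied to each entry,
\[
\E\exp\big(\|M_2\|_F^2/(2s^2)\big)\le(1+m^{-3})^{mq}\le2 .
\]
So $\Phi(M)-\Phi(M_1)$ has sub-Gaussian norm at most $\sqrt2\Lambda s$.
\end{proof}

We also use the following standard inequalities.
\begin{itemize}
\item \emph{Lata\l a's bound} \cite{Latala}. If $M$ has independent centered entries and $q\asymp m$, then
\begin{equation}\label{latala}
\E\|M\|_2\le C\sqrt m\,\max_{a,b}(\E M_{ab}^4)^{1/4}.
\end{equation}

\item \emph{Sudakov's inequality} \cite[Section 7.4]{V}. Let $\Gamma$ be standard Gaussian, and let $N(S,r)$ be the Euclidean covering number of a bounded set $S$. Then
\begin{equation}\label{sudakov}
\log N(S,r)\le Cr^{-2}\Big(\E\sup_{b\in S}\ip\Gamma b\Big)^2 .
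\end{equation}

\item \emph{A vector Hanson--Wright inequality} \cite[Sections 6.1 and 6.2]{V}. Let $a_i\in\R^n$ be independent centered vectors with sub-Gaussian norm at most $s$, and let $\sum_iv_i^2=1$. Then
\begin{equation}\label{chaos}
\mathbb P\Big(\Big|\sum_{i\ne j}v_iv_j\ip{a_i}{a_j}\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{s^4n},\frac x{s^2}\Big\}\Big).
\end{equation}
Indeed, let $A,A'$ be independent copies of $\sum_iv_ia_i$. By decoupling, the moment generating function at $t$ is at most $\E\exp(4t\ip A{A'})$. Comparing first $A'$ and then $A$ with Gaussian vectors bounds this by $\exp(Cs^4t^2n)$ for $|t|\le c/s^2$.

\item \emph{The inequalities of von Neumann and Mirsky} \cite{Bhatia}. We have $\ip M{M'}\le\sum_js_j(M)s_j(M')$. The $\ell_1$ and $\ell_2$ distances between the singular value vectors of $M$ and $M'$ are at most $\|M-M'\|_*$ and $\|M-M'\|_F$, respectively.
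\end{itemize}

\end{document}
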